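# On the Metricity of Consistently Estimable Correlation Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider correlation coefficients of real variables with continuous marginals that can be consistently estimated under every such joint law and that equal 1 on increasing relationships. Suppose that one minus the coefficient satisfies the triangle inequality, even up to a constant factor. We show that either the coefficient is identically 1, or every relationship that it scores 1 in all subpopulations is monotone up to a cyclic shift of the ranks. Exactly four families of such relationships can occur. The failure of the triangle inequality for the Chatterjee coefficient is therefore shared by every nonconstant estimable coefficient that equals 1 under functional dependence. For symmetric coefficients we also determine all possible sets of laws with score 1, with the triangle inequality replaced by transitivity of the score 1.

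*Keywords:* Triangle inequality, Transitivity, Functional dependence, Copula, Permutation pattern

## 1 Introduction

Correlation coefficients are often used to organize many variables at once, for example to cluster them or to retrieve those most similar to a query. Two properties are wanted in such tasks. The coefficient should give its top score to noiseless relationships of any shape. It should also be transitive, so that one minus the coefficient behaves like a metric.

The coefficient of Dette et al. (2013) and Chatterjee (2021),

$$\xi(X,Y)=\frac{\int \operatorname{Var}\big[\Pr[Y\ge t\mid X]\big]\,dF_Y(t)}{\int \operatorname{Var}\big[\mathbf 1_{\{Y\ge t\}}\big]\,dF_Y(t)},$$

has the first property. It equals 1 exactly when $Y$ is a function of $X$, it equals 0 exactly under independence, and it has an estimator that is consistent without smoothness assumptions. Chierichetti et al. (2025) showed that $d=1-\xi$ and several of its symmetrizations violate the triangle inequality. They asked whether an approximate inequality survives, and whether other symmetrizations are metrics. We study the question behind these: can *any* coefficient have both properties, and if not, which relationships can a transitive coefficient detect?

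Unless stated otherwise, all variables are real and have continuous distribution functions. A *distance* is any number $D(X,Y)\in[0,1]$ determined by the joint law of $(X,Y)$; the corresponding coefficient is $1-D$. We do not assume symmetry. We use the following conditions.

- **(E)** *Estimability.* There are Borel statistics $T_n\in[0,1]$ of $n$ independent samples such that $T_n\to D(X,Y)$ in probability, for every joint law with continuous marginals.
- **(I)** *Increasing relationships.* $D(X,Y)=0$ whenever $X$ and $Y$ are comonotone, that is, $F_X(X)=F_Y(Y)$ almost surely.
- **(T)** *Transitivity.* For every $\epsilon>0$ there is $\delta>0$ such that $D(X,Y)\le\delta$ and $D(Y,Z)\le\delta$ imply $D(X,Z)\le\epsilon$.
- **(T₀)** *Transitivity at zero.* $D(X,Y)=D(Y,Z)=0$ implies $D(X,Z)=0$.

Condition (T) implies (T₀), and is much weaker than the triangle inequality. It holds if $D(X,Z)\le\theta\,(D(X,Y)+D(Y,Z))$ for some constant $\theta$. It also holds if $\Psi(D)$ satisfies such an inequality, where $\Psi$ is continuous and strictly increasing with $\Psi(0)=0$.

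A noiseless relationship continues to hold when the population is reweighted. Accordingly, we say that $D$ *recognizes* a law $\mu$ if it vanishes on every law with a bounded density with respect to $\mu$. For example, $1-\xi$ recognizes every law of the form $(X,f(X))$. We call a law *circular* if, for a fixed sign and a constant $a$,

$$F_Y(Y)=\pm F_X(X)+a \pmod 1\quad\text{almost surely.}$$

Monotone relationships are circular, and so is $Y=1/X$. The relationship $Y=X^2$, with $X$ normal, is not.

**Our Contributions.** Our main result is a classification (Theorem 6). If $D$ satisfies (E), (I) and (T) and is not identically zero, then it recognizes only circular laws, and the laws it recognizes form one of four families. Each family is attained by a distance that satisfies the exact triangle inequality and equals 1 only under independence (Theorem 7).

The obstruction is already visible in chains of three links. Under (E) alone, any coefficient that equals 1 on one-to-one relationships connects two independent variables by three correlations arbitrarily close to 1 (Theorem 3). The same holds for random vectors of dimension at least two, with diffeomorphisms as the relationships. As a special case, none of the distances named in the open questions of Chierichetti et al. (2025) satisfies the triangle inequality up to any constant factor.

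For symmetric distances satisfying (E), (I) and (T₀), we determine all possible zero sets, with no reweighting involved (Theorem 10). This gives an exact criterion for a single law to be at distance zero. For instance, if such a distance vanishes on $(X,X^2)$ for standard normal $X$, then it vanishes identically.

Finally, we weaken (E). Consider a symmetric distance that satisfies (I) and the triangle inequality, and vanishes on that parabola. If it is estimable just on laws with a density, it gives all those laws the same value. At sample size $n$, every metric on rankings places the parabola, in expectation, at an $\Omega(1/\log n)$ fraction of the distance between independent variables, and this order is attained.

**Related Work.** The Pearson and Spearman coefficients can be turned into metrics (van Dongen and Enright, 2012; Chen et al., 2023). On finite alphabets, entropy yields a metric that vanishes on all one-to-one relationships (Rajski, 1961). Fuchs and Wang (2024) cluster variables using distances built from $\xi$, and Cao and Bickel (2020) design coefficients that equal 1 on prescribed classes of functions.

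The closest general impossibility result that we know concerns continuity. Noiseless laws are weakly dense (Kimeldorf and Sampson, 1978; Mikusiński et al., 1992), so a coefficient with the properties of $\xi$ cannot be weakly continuous; see Bücher and Dette (2024) and Ansari and Wiesel (2026). We use this density, but we assume no continuity of the coefficient or of its estimator. Kong (2026) proves a different obstruction, for unbiased estimation under data processing on finite alphabets.

Topological criteria for consistent inference go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994), and our Lemma 1 is in this tradition. Our four families and the trivial case correspond to the five closed permutation groups that contain the increasing bijections of the rationals (Cameron, 1976). The finite group argument in Lemma 5 is a variant of that classification; see also Atkinson and Beals (2001). The distances in Theorem 7 are related to the statistics of Fisher and Lee (1982) and Bergsma and Dassios (2014). That they detect independence follows from a theorem of Chan et al. (2020).

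**Notation.** For a pair $(X,Y)$ we write $U=F_X(X)$ and $V=F_Y(Y)$. These variables are uniform on $[0,1]$, and their joint law is the *copula* of the pair. The set $\mathcal C$ of copulas is compact under weak convergence. It is metrized by

$$w(C,C')=\min \mathrm E\big[|U-U'|+|V-V'|\big],$$

where the minimum is over couplings of $(U,V)\sim C$ and $(U',V')\sim C'$. We enlarge probability spaces when needed.

A $G_\delta$ set is a countable intersection of open sets. We use two forms of Baire's theorem for a nonempty complete metric space: two dense $G_\delta$ sets intersect, and a pointwise limit of continuous real functions has a point of continuity (Kechris, 1995).

The *pattern* of $k$ points of the plane without ties is the permutation $\pi\in\mathbf S_k$ that sends the horizontal rank of each point to its vertical rank. A *$\pi$-block copula* is a copula concentrated on the $k$ squares $[\frac{i-1}k,\frac ik]\times[\frac{\pi(i)-1}k,\frac{\pi(i)}k]$. The *$\pi$-shuffle* is the one concentrated on their increasing diagonals.

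**Organization.** Section 2 proves the three-link theorem and Section 3 the classification. Section 4 describes the zero sets of symmetric distances. Section 5 relaxes estimability, and Section 6 lists the questions that remain.

## 2 Functional Dependence

We first replace $D$ by an average over random marginals. Let $\alpha_0,\alpha_1,\dots$ be independent and uniform on $[1,2]$, and put

$$g(u)=\sum_{j\ge0}\alpha_j\frac{u^j}{j!},\qquad u\in[0,1].$$

This random function is smooth and has derivative at least 1. Let $g_0,g_1,\dots$ be independent copies of it. For uniform $U,V$, define

$$\tilde D(U,V)=\mathrm E_{g_0,g_1}\big[D(g_0(U),g_1(V))\big],$$

where the distance is computed with $g_0,g_1$ held fixed.

**Lemma 1.** *(i) If $D$ satisfies (E), then $\tilde D$ is well defined and is a pointwise limit of continuous functions on $\mathcal C$.*

*(ii) If $D$ depends only on the copula and is a pointwise limit of continuous functions on $\mathcal C$, then $D$ satisfies (E).*

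**Lemma 2.** *Suppose that $D$ satisfies (E) and that $\tilde D\le s$ on a dense subset of $\mathcal C$. For every pair $(X,Y)$ and every $\epsilon>0$, there are variables $X_0,\dots,X_3$ such that $X_0$ is comonotone with $X$, $X_3$ is comonotone with $Y$, and*

$$D(X_0,X_1)+D(X_1,X_2)+D(X_2,X_3)<3s+\epsilon. \tag{1}$$

We defer the proofs to the end of the section. The dense sets we need come from the following standard observation.

(∗) *A family that contains some $\pi$-block copula for every $\pi\in\mathbf S_k$ and every $k\ge3$ is dense in $\mathcal C$.*

To see this, let $\pi_k$ be the pattern of $k$ samples from $C$. Every $\pi_k$-block copula is within $w$-distance $2/k$ of the empirical law of the normalized ranks, and this empirical law converges to $C$ almost surely.

**Theorem 3.** *In each of the following cases, for every $\epsilon>0$ there are $X_0,\dots,X_3$ that satisfy (1), with $X_0$ and $X_3$ independent.*

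*(i) $D$ satisfies (E), and $D(X,Y)\le s$ whenever $Y$ is a one-to-one function of $X$ with finitely many increasing pieces.*

*(ii) $D$ is defined and consistently estimable for all pairs of random vectors in $\mathbb R^p$, $p\ge2$, each of which has a density, and $D(X,f(X))\le s$ whenever $X$ takes values in a box and $f$ is a diffeomorphism from that box onto a box.*

*Proof.* (i) If $(U,V)$ follows a shuffle, then $g_1(V)$ is a one-to-one function of $g_0(U)$ with finitely many increasing pieces. So $\tilde D\le s$ on all shuffles, which are dense by (∗). Apply Lemma 2 to an independent pair.

(ii) Replace $\mathcal C$ by the compact set of couplings of two uniform laws on $[0,1]^p$, and let each $g_i$ act on the coordinates by independent copies of $g$. The proofs of Lemmas 1(i) and 2 carry over, because ties in any coordinate have probability zero. For $p\ge2$, the laws of $(U,f(U))$, with $f$ a volume-preserving diffeomorphism of the cube, are weakly dense among these couplings (Brenier and Gangbo, 2003). We have $\tilde D\le s$ on these laws, since $g_1\circ f\circ g_0^{-1}$ is a diffeomorphism between boxes. Now run the proof of Lemma 2 from independent uniform vectors $U_0,U_3$. □

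When $s=0$ and $D=1$ under independence, Theorem 3 rules out (T). It applies, for example, to the coefficients studied by Reshef et al. (2016) and Junker et al. (2021). For the Chatterjee coefficient it gives the following.

**Corollary 4.** *Let $\Phi:[0,1]^2\to[0,1]$ be continuous, with $\Phi(0,0)=0<\Phi(1,1)$. Then $\Phi(1-\xi(X,Y),1-\xi(Y,X))$ does not satisfy (T). In particular, it does not satisfy the triangle inequality up to any constant factor.*

*Proof.* By Chatterjee (2021, Theorem 1.1), this distance satisfies (E), vanishes on one-to-one relationships, and equals $\Phi(1,1)$ under independence. Apply Theorem 3(i) with $s=0$. □

This covers $d$, the distances $d'_{\min}$ and $d'_{\rm avg}$ obtained from the minimum and the average of the two directed coefficients, and the distances $1-\xi(X,Y)\xi(Y,X)$ and $1-\max\{0,\xi(X,Y)+\xi(Y,X)-1\}$.

Three links cannot be reduced to two. If $X$ and $Z$ are independent, their centered functions form orthogonal subspaces of $L^2$, so Bessel's inequality gives $\xi(X,Y)+\xi(Z,Y)\le1$. Hence $d'_{\min}(X,Y)+d'_{\min}(Y,Z)\ge1$ for every $Y$.

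It remains to prove the lemmas.

*Proof of Lemma 1.* (i) Fix distinct $u_1,\dots,u_n$ and condition on $(\alpha_j)_{j\ge n}$. The vector $(g(u_1),\dots,g(u_n))$ is then uniform on a parallelepiped $A(u)[1,2]^n+b(u)$. Here $A(u)=(u_i^j/j!)_{1\le i\le n,\,0\le j<n}$ is a rescaled Vandermonde matrix, hence invertible, and $A$ and $b$ are continuous in $u$. By Scheffé's lemma, the conditional law is continuous in $u$ in total variation. By dominated convergence, so is the unconditional law. Therefore the bounded Borel function

$$\bar T_n\big((u_i,v_i)_{i\le n}\big)=\mathrm E_{g_0,g_1}\Big[T_n\big((g_0(u_i),g_1(v_i))_{i\le n}\big)\Big]$$

is continuous at every configuration without ties.

Ties have probability zero under every copula, so $t_n(C)=\int\bar T_n\,dC^{\otimes n}$ is continuous on $\mathcal C$. For fixed $g_0,g_1$, the mean of $T_n$ on samples of $(g_0(U),g_1(V))$ converges to $D(g_0(U),g_1(V))$. This limit is thus measurable in $(g_0,g_1)$. Fubini's theorem and dominated convergence give $t_n(C)\to\tilde D(C)$.

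(ii) Let $t_k\to D$ pointwise, with $t_k:\mathcal C\to[0,1]$ continuous. Let $\hat C_n$ be the shuffle given by the pattern of the sample. Empirical distribution functions, and empirical measures on the square in the metric $w$, converge in mean uniformly over the underlying law. Hence $\sup_C\mathrm E\,w(\hat C_n,C)\to0$. Each $t_k$ is uniformly continuous, so $\sup_C\mathrm E|t_k(\hat C_n)-t_k(C)|\to0$ for fixed $k$. The same holds for a sequence $k(n)\to\infty$ that grows slowly enough, and then $t_{k(n)}(\hat C_n)$ is consistent. □

*Proof of Lemma 2.* By Lemma 1(i) and Baire's theorem, $\tilde D$ is continuous at some copula $C_0$. By density, $\tilde D(C_0)\le s$. Choose $r>0$ such that $\tilde D<s+\epsilon/2$ within distance $r$ of $C_0$.

Put $U_0=F_X(X)$ and $U_3=F_Y(Y)$. Adjoin variables $A,B$ with $(U_0,A)\sim C_0$ and $(B,U_3)\sim C_0$. Choose a copula $C_1$ with $\tilde D(C_1)\le s$ at distance less than $r$ from the law of $(A,B)$. Adjoin $(U_1,U_2)\sim C_1$ such that

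$$\mathrm E|U_1-A|+\mathrm E|U_2-B|<r.$$

The laws of $(U_0,U_1)$ and $(U_2,U_3)$ are then within $r$ of $C_0$. Consequently,

$$\mathrm E_{g_0,\dots,g_3}\sum_{i=0}^2D\big(g_i(U_i),g_{i+1}(U_{i+1})\big)=\sum_{i=0}^2\tilde D(U_i,U_{i+1})<3s+\epsilon.$$

Fix a realization of $g_0,\dots,g_3$ for which the sum is below $3s+\epsilon$, and set $X_i=g_i(U_i)$. □

## 3 General Case

Theorem 3 concerns coefficients that detect a large class of functions. We now show that, under transitivity, recognizing one non-circular relationship is enough to produce such a class.

**Lemma 5.** *Suppose that $D$ satisfies (I) and (T₀) and recognizes a non-circular law. Then, for every $k\ge3$ and every $\pi\in\mathbf S_k$, it recognizes some $\pi$-block copula.*

We will use three closure properties, valid under (I) and (T₀).

1. A reweighting of a recognized law by a bounded density is recognized.
2. If the laws of $(X,Y)$ and $(Y,Z)$ are recognized, so is that of $(X,Z)$. Indeed, reweighting the probability space by a bounded function of $(X,Z)$ reweights the other two pairs by bounded densities, and (T₀) applies.
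3. A law is recognized if and only if its copula is. This follows from the second property, because comonotone pairs remain comonotone under reweighting and are thus recognized.

**Theorem 6.** *Let $D$ satisfy (E), (I) and (T). Then either $D$ is identically zero, or the laws that it recognizes are exactly those in one of the following families:*

*(a) $V=U$;*

*(b) $V=U$ or $V=1-U$;*

*(c) $V=U+a \pmod 1$ for some $a$;*

*(d) $V=\pm U+a\pmod 1$ for some sign and some $a$.*

*Proof.* Suppose that $D$ recognizes a non-circular law. By Lemma 5 and (∗), the recognized copulas are dense, and by the third closure property $\tilde D$ vanishes on them. Given any $(X,Y)$, Lemma 2 and (I) produce a chain $X,X_0,X_1,X_2,X_3,Y$ whose five consecutive distances are arbitrarily small. Applying (T) four times shows that $D(X,Y)\le\epsilon$ for every $\epsilon>0$. So $D\equiv0$.

Otherwise, the recognized copulas form a set of maps $u\mapsto\pm u+a$ of the circle that contains the identity and is closed under composition. For $0<a<1$, such a copula is supported on two segments. Changing the weights of the segments changes $a$ to any other value in $(0,1)$ and keeps the sign. The set is therefore a union of some of four parts: the identity, the map $u\mapsto-u$, the other rotations, and the other reflections. The last part generates the whole group, and so do the second and third parts together. This leaves (a)–(d). □

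To construct distances for these families, consider the subgroups of $\mathbf S_4$

$$G_a=\{1234\},\qquad G_b=\{1234,4321\},\qquad G_c=\{1234,2341,3412,4123\},$$

$$G_d=G_c\cup\{4321,3214,2143,1432\}.$$

For a subgroup $G$, let $p_G(X,Y)$ be the probability that four independent samples of $(X,Y)$ have a pattern outside $G$. Chan et al. (2020, Theorem 7) proved that $p_{G_d}\le 2/3$ for every copula, with equality only under independence.

**Theorem 7.** *For $G\in\{G_a,G_b,G_c,G_d\}$, the distance $D_G=\max\{\frac32p_{G_d},\frac12p_G\}$ is symmetric, satisfies (E) and the triangle inequality, and equals 1 exactly under independence. Both its zero set and the set of laws it recognizes equal the corresponding family in Theorem 6.*

The proofs of Theorem 7 and Lemma 5 share one fact.

**Lemma 8.** *If $p_{G_d}(X,Y)=0$, then the law of $(X,Y)$ is circular.*

*Proof.* Take an infinite sample $(U_i,V_i)$. Almost surely it is dense in the support of the copula, and any four of its points have a pattern in $G_d$. Arrange the first $n\ge4$ indices around a circle, once in the order of the $U_i$ and once in the order of the $V_i$.

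Two indices are adjacent exactly when no other pair separates them on the circle, and patterns in $G_d$ preserve separation. So the two arrangements have the same adjacent pairs. The horizontal ranks $r_i$ and the vertical ranks $s_i$ therefore satisfy $s_i-s_1\equiv\sigma_n(r_i-r_1)\pmod n$ for a sign $\sigma_n$. Divide by $n$ and pass to the limit along a subsequence on which the sign is a constant $\sigma$. This gives $V_i-V_1\equiv\sigma(U_i-U_1)\pmod1$ for all $i$, and the relation extends to the support. □

*Proof of Theorem 7.* Exchanging the variables inverts the pattern, and the pattern of $(X,Z)$ is the composition of those of $(X,Y)$ and $(Y,Z)$. Since $G$ is a group, $p_G$ is symmetric and, by a union bound, satisfies the triangle inequality. It is estimated by the fraction of quadruples in the sample with a pattern outside $G$. These properties pass to $D_G$. The statement about independence follows from the cited theorem.

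We have $D_G=0$ exactly when $p_G=0$, a condition that is preserved by reweighting. By Lemma 8 it forces the law to be circular. The only pattern of $V=U$ is $1234$, and the only pattern of $V=1-U$ is $4321$. For $0<a<1$, the patterns of positive probability form $G_c$ for $V=U+a$, and $G_d\setminus G_c$ for $V=-U+a$. This identifies the four zero sets. □

The largest family also comes with a locality-sensitive hash in the sense of Charikar (2002). Draw four observations, sort them by a variable, and pair the first with the third and the second with the fourth. Two variables produce the same pairing with probability $1-p_{G_d}$.

*Proof of Lemma 5.* Fix $k\ge3$, and let $\Gamma$ be the set of $\pi\in\mathbf S_k$ for which some $\pi$-block copula is recognized. If $(U,V)$ has a $\pi$-block copula and $(V,W)$ has a $\sigma$-block copula, then $(U,W)$ has a $(\sigma\circ\pi)$-block copula. So $\Gamma$ contains the identity and is closed under composition. Being finite, it is a group.

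Moreover, $\Gamma$ contains the pattern of any $k$ untied points in the support of a recognized copula. Indeed, surround the points by small squares with disjoint projections, and reweight so that each square has mass $1/k$. The copula of the resulting law is a recognized block copula with that pattern.

Let $C$ be a recognized non-circular copula. By Lemma 8, its support contains four untied points with a pattern outside $G_d$. Surround them by squares with disjoint projections, and draw $k^2$ points from $C$ conditioned on each square. By the Erdős–Szekeres theorem, each square contains a monotone *run* of $k$ of these points. Any $k$ points taken from the four runs have a pattern in $\Gamma$.

If some run is decreasing, then $\Gamma$ contains the reversal $(k,\dots,1)$. In that case we may reflect the configuration vertically: its $k$-point patterns remain in $\Gamma$, and the pattern of the four squares remains outside $G_d$.

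*Case 1: one run is increasing and another is decreasing.* After a reflection if needed, the left one of these two runs lies below the right one. Take $j$ points from the decreasing run and $k-j$ from the increasing run. As $j$ varies, we obtain all reversals of an initial segment, or all reversals of a final segment. Either family generates $\mathbf S_k$.

*Case 2: all runs have the same direction.* After a reflection if needed, all are increasing. A permutation whose three-point patterns all lie in $\{123,231,312\}$ preserves cyclic order, and is thus a rotation. So some three runs are arranged as $132$, $213$ or $321$. Two of them are arranged as $21$, and points from these two give all rotations in $\mathbf S_k$. Now choose points from the three runs as follows.

- For $132$, take $k-2$, $1$ and $1$ points. The pattern transposes the last two entries.
- For $213$, take $1$, $1$ and $k-2$ points. The pattern transposes the first two entries.
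- For $321$, take $1$, $1$ and $k-2$ points. The pattern is $(k,k-1,1,\dots,k-2)$, a rotation composed with the transposition of the first two entries.

So $\Gamma$ contains the rotations and an adjacent transposition, and $\Gamma=\mathbf S_k$. □

## 4 Symmetric Case

A distance can vanish on a law without recognizing it. For symmetric distances we can describe the entire zero set, and (T₀) suffices.

Let $\varphi:[0,1]\to[0,1]$ be Borel, and let $\lambda$ be the law of $\varphi(U)$ for uniform $U$. Let $\operatorname{Aut}(\lambda)$ be the group of invertible $\lambda$-preserving maps, modulo null sets. It is a Polish group under convergence in measure. For a subgroup $H$, define

$$\mathcal Z(\varphi,H)=\{C\in\mathcal C:\ \varphi(V)=h(\varphi(U))\ \text{almost surely under }C,\text{ for some }h\in H\}.$$

**Lemma 9.** *Let $\mathcal Z\subseteq\mathcal C$ be a $G_\delta$ set, and write $U\approx V$ when the law of $(U,V)$ is in $\mathcal Z$. Suppose that $\approx$ is an equivalence relation among the uniform variables on every probability space. Then $\mathcal Z=\mathcal Z(\varphi,H)$ for some $\varphi$ and some closed subgroup $H$ of $\operatorname{Aut}(\lambda)$.*

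We give the consequences first. We will use that, for bounded Borel $f,f'$, the law of $(f(U),f'(V))$ depends continuously on the copula. This holds because the marginals are fixed, so approximating $f,f'$ in $L^1$ by continuous functions gives an error that is uniform over $\mathcal C$.

**Theorem 10.** *Let $D$ be symmetric and satisfy (E), (I) and (T₀). Then there are $\varphi$ and a closed subgroup $H$ such that $D(X,Y)=0$ if and only if the copula of $(X,Y)$ belongs to $\mathcal Z(\varphi,H)$. Conversely, every such pair $(\varphi,H)$ describes the zero set of a symmetric distance satisfying (E), (I) and (T₀).*

*Proof.* By (I) and (T₀), whether $D(X,Y)=0$ depends only on the copula. So the set $\mathcal Z$ of copulas with $D=0$ is the zero set of $\tilde D$. With $t_n$ as in the proof of Lemma 1(i),

$$\mathcal Z=\bigcap_{m\ge1}\bigcup_{n\ge m}\{t_n<1/m\}$$

is a $G_\delta$ set, and Lemma 9 applies.

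For the converse, let $S\sim\lambda$. Sending $h$ to the law of $(S,h(S))$ embeds the Polish space $H$ homeomorphically into the couplings of $\lambda$ with itself, so the image is a $G_\delta$ set. Its preimage $\mathcal Z(\varphi,H)$ in $\mathcal C$ is therefore an intersection of open sets $O_m$. The function $\sum_{m\ge1}2^{-m}\mathbf 1_{\{C\notin O_m\}}$ is upper semicontinuous, and hence a pointwise limit of continuous functions. Average it over the two orders of the variables and apply Lemma 1(ii). Conditions (I) and (T₀) hold because $H$ is a group. □

**Theorem 11.** *For a copula $C$, the following are equivalent.*

*(i) Some symmetric distance $D\not\equiv0$ satisfying (E), (I) and (T₀) vanishes at $C$.*

*(ii) Some distance as in (i) also satisfies $D(X,Z)\le3(D(X,Y)+D(Y,Z))$.*

*(iii) There are a Borel $\varphi$, not almost everywhere constant, and $h\in\operatorname{Aut}(\lambda)$ such that $\varphi(V)=h(\varphi(U))$ almost surely under $C$.*

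*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Theorem 10. Assume (iii). For integers $n,m$, put $f_n=h^n\circ\varphi$ and $e_{n,m}=\mathrm E|f_n(U)-f_m(V)|$. Each $e_{n,m}$ is a continuous function on $\mathcal C$. Define

$$\rho=\inf_j\sup_n e_{n,n+j},\qquad \gamma=\inf_{n,m}e_{n,m},\qquad\beta=\sup_{n,m,k}|e_{n+k,m+k}-e_{n,m}|.$$

The function $\rho$ is symmetric and satisfies the triangle inequality. It vanishes at $C$ and when $V=U$. It is positive under independence, where all the $e_{n,m}$ equal one positive number.

By definition, $\gamma\le\rho\le\gamma+\beta$. If $\sup_n e_{n,n+j}\le r$, then $e_{n,m}$ is within $r$ of $\mathrm E|f_n(U)-f_{m-j}(U)|$, which depends only on $n-m$. Hence $\beta\le2\rho$. So $D=(\gamma+\beta)/2$ is symmetric and lies between $\rho/2$ and $3\rho/2$, which gives the inequality in (ii). Restricting the indices to $[-N,N]$ and letting $N\to\infty$ expresses $D$ as a pointwise limit of continuous functions. Lemma 1(ii) gives (E). □

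From now on, let $\tau(u)=|2u-1|$. If $X$ is symmetric about zero, the copula of $(X,X^2)$ is the law of $(U,\tau(U))$. The iterate $\tau^k$ maps each dyadic interval of length $2^{-k}$ affinely onto $[0,1]$. Thus $\tau^k(U)$ is uniform and independent of the first $k$ binary digits of $U$.

**Corollary 12.** *Let $D$ be symmetric and satisfy (E), (I) and (T₀). If $D(X,X^2)=0$ for one variable $X$ that is symmetric about zero, then $D\equiv0$.*

*Proof.* Take $\varphi,H$ from Theorem 10. Then $\varphi\circ\tau=h\circ\varphi$ for some $h\in H$, so $\varphi=h^{-k}\circ\varphi\circ\tau^k$ almost everywhere. Hence $\varphi(U)$ is independent of the first $k$ digits of $U$ for every $k$. It is therefore constant, and $\mathcal Z(\varphi,H)=\mathcal C$. □

We turn to Lemma 9. The first step is the classical construction of the deterministic part of a Markov operator (Foguel, 1969), applied to a family of operators. The remaining steps show that $\approx$ ignores everything outside this part.

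*Proof of Lemma 9.* Identify a copula with the contraction $Kf(u)=\mathrm E[f(V)\mid U=u]$ of $L^2[0,1]$. Exchanging the variables gives the adjoint, and joining two pairs into a Markov chain gives the product (Darsow et al., 1992). So $\mathcal Z$ is closed under adjoints and products.

*Step 1: the feature $\varphi$.* Let

$$L=\{f:\|Kf\|=\|f\|\text{ for all }K\in\mathcal Z\}=\bigcap_{K\in\mathcal Z}\ker(I-K^*K).$$

We have $\mathrm E(f(V)-Kf(U))^2=\|f\|^2-\|Kf\|^2$. So $f\in L$ exactly when $f(V)$ is almost surely a function of $U$ under each copula in $\mathcal Z$. Choose a Borel $\varphi:[0,1]\to[0,1]$ that generates the same $\sigma$-field as a countable dense subset of $L$. By the preceding description, $L$ consists precisely of the square-integrable functions of $\varphi$.

For $f\in L$ and $K,K'\in\mathcal Z$, we have $\|K'Kf\|=\|f\|=\|Kf\|$, so $Kf\in L$. Taking $f=\varphi$ shows that each copula in $\mathcal Z$ satisfies $\varphi(V)=h(\varphi(U))$ for some $h$. The adjoint supplies an inverse, so $h\in\operatorname{Aut}(\lambda)$. The maps obtained in this way form a group $H$, and $\mathcal Z\subseteq\mathcal Z(\varphi,H)$.

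*Step 2: approximating the projection onto $L$.* By separability, choose $K_1,K_2,\ldots\in\mathcal Z$ such that $L=\bigcap_j\ker(I-B_j)$, where $B_j=K_j^*K_j$. The operator

$$R_i=B_1\cdots B_iB_i\cdots B_1$$

is a positive semidefinite contraction in $\mathcal Z$. Its fixed space is $\bigcap_{j\le i}\ker(I-B_j)$, because a positive semidefinite contraction fixes every vector whose norm it preserves. By the spectral theorem, the powers of $R_i$ converge strongly to the projection onto this space. These projections converge strongly to the projection $P$ onto $L$.

A diagonal choice of powers gives self-adjoint operators $Q_i\in\mathcal Z$ that fix $L$ pointwise and converge strongly to $P$. Under each $Q_i$ we have $\varphi(U)=\varphi(V)$.

*Step 3: approximating a variable.* Let $U,A$ be uniform with $\varphi(U)=\varphi(A)$. We claim that, using an auxiliary uniform variable independent of $(U,A)$, one can construct a uniform $A'$ with $A'\approx U$, $\varphi(A')=\varphi(U)$, and $\mathrm E|A-A'|$ arbitrarily small.

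Divide $[0,1]$ into intervals $J_1,\dots,J_m$ of length $1/m$, and put $q_\ell(u)=\Pr[A\in J_\ell\mid U=u]$. Every $f\in L$ satisfies $f(U)=f(A)$, so $\langle q_\ell,f\rangle=\langle\mathbf 1_{J_\ell},f\rangle$. Thus

$$P(q_\ell-\mathbf 1_{J_\ell})=0. \tag{2}$$

Draw $W$ with $(U,W)\sim Q_i$, conditionally independent of $A$ given $U$. Then $\Pr[A\in J_\ell\mid W]=Q_iq_\ell(W)$. Any $A'$ with $(W,A')\sim Q_i$ has $\Pr[A'\in J_\ell\mid W]=Q_i\mathbf 1_{J_\ell}(W)$.

Given $W$, choose the interval of $A'$ by a maximal coupling with the interval of $A$. Then draw $A'$ from the transition kernel of $Q_i$ at $W$, conditioned on the chosen interval. We obtain $U\approx W\approx A'$, $\varphi(A')=\varphi(U)$, and

$$\mathrm E|A-A'|\le\frac1m+\frac12\sum_{\ell=1}^m\|Q_i(q_\ell-\mathbf 1_{J_\ell})\|_1.$$

By (2), the sum tends to zero as $i\to\infty$. Since $m$ is arbitrary, the claim follows.

*Step 4: $\varphi(U)=\varphi(V)$ implies $U\approx V$.* Adjoin a sequence of independent uniform variables, independent of $(U,V)$. Let $\mathcal A_0$ be the set of uniform variables $A$ with $\varphi(A)=\varphi(U)$ that are functions of $U$, $V$ and finitely many of the adjoined variables. Its closure $\mathcal A$ in $L^1$ is a complete metric space of uniform variables.

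The laws of $(U,A)$ and $(V,A)$ are continuous in $A$. So $\{A\in\mathcal A:A\approx U\}$ and $\{A\in\mathcal A:A\approx V\}$ are $G_\delta$ sets. Both are dense, by Step 3 applied to the elements of $\mathcal A_0$. By Baire's theorem they intersect, and hence $U\approx V$.

*Step 5: conclusion.* Suppose that $\varphi(V)=h(\varphi(U))$ with $h\in H$. By the definition of $H$, we can adjoin $W\approx U$ with $\varphi(W)=h(\varphi(U))$. Step 4 gives $W\approx V$. Therefore $\mathcal Z=\mathcal Z(\varphi,H)$.

For $h\in\operatorname{Aut}(\lambda)$, let $C_h$ be the copula obtained by drawing $S\sim\lambda$, and then drawing $U$ and $V$ independently given $\varphi(U)=S$ and $\varphi(V)=h(S)$. The map $h\mapsto C_h$ is continuous, and $H$ is the preimage of $\mathcal Z$. So $H$ is a $G_\delta$ subgroup of a Polish group, and such a subgroup is closed (Kechris, 1995). □

## 5 Other Notions of Estimability

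Condition (E) asks for consistency under all laws, including singular ones. One could ask for it only under laws with a joint density, or use a metric on the data without requiring a limit. We show what each relaxation costs.

**Theorem 13.** *Let $D$ be symmetric, satisfy (I) and the triangle inequality, and have $D(X,X^2)=0$ for standard normal $X$. If $D$ has an estimator that is consistent under every law with a joint density, then $D$ takes the same value on all those laws.*

Such a distance cannot tell a normal pair with correlation $0.999$ from an independent pair.

*Proof.* The hypotheses imply that $D$ depends only on the copula and that

$$D(U,V)=D(\tau^k(U),\tau^k(V))\quad\text{for all }k. \tag{3}$$

A law with a density has a copula with a density. Copula densities form a closed subset of $L^1([0,1]^2)$, on which the mean of each $T_n$ is continuous. By Baire's theorem, $D$ is continuous on this set at some density $c_0$.

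Fix any copula density $c$, and let $c^{(k)}$ be the density of $(\tau^k(U),\tau^k(V))$ under $c$. Let $c_k$ and $b_k$ be the averages of $c$ and of $c_0$ over dyadic squares of side $2^{-k}$. The map $\tau^k\times\tau^k$ sends $c_k$ to the constant density, so

$$\|c^{(k)}-1\|_1\le\|c-c_k\|_1\to0.$$

Put $c'_k(u,v)=b_k(u,v)\,c^{(k)}(\tau^k(u),\tau^k(v))$. Integrating square by square shows that $c'_k$ is a copula density, that $\tau^k\times\tau^k$ sends it to $c^{(k)}$, and that $\|c'_k-b_k\|_1=\|c^{(k)}-1\|_1$. Hence $c'_k\to c_0$ in $L^1$. By (3), $D(c)=D(c^{(k)})=D(c'_k)$, and the last quantity tends to $D(c_0)$. □

**Theorem 14.** *(i) Let $\Delta\ge0$ be a function on pairs of rankings of $n\ge2$ items that satisfies the triangle inequality. Let $\Delta_{\rm par}$ be its mean on $n$ samples of $(X,X^2)$ with $X$ standard normal, and let $\Delta_{\rm ind}$ be its mean under independence. Then*

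$$\Delta_{\rm par}\ge\frac{\Delta_{\rm ind}}{2\lceil2\log_2n\rceil}.$$

*(ii) There are symmetric functions $\Delta_n\in[0,1]$ on pairs of rankings that satisfy the triangle inequality and have two further properties. If $Y=f(X)$ and $f$ has $k$ strictly monotone pieces, then $\Delta_n\le2\log_2k/\log_2n$. Under every law with a joint density, $\Delta_n\to1$ in probability.*

*Proof.* (i) We use the birthday bound familiar from card shuffling; see Diaconis et al. (2013). Let $k=\lceil2\log_2n\rceil$. With probability at least $1-\binom n22^{-k}\ge1/2$, the uniform samples $U_i$ lie in distinct dyadic intervals of length $2^{-k}$. Given this event, their ranking is uniform and is determined by those intervals. The ranking of the $\tau^k(U_i)$ is uniform and independent of the intervals.

So the mean of $\Delta$ between these two rankings is at least $\Delta_{\rm ind}/2$. By the triangle inequality along $U,\tau(U),\dots,\tau^k(U)$, it is at most $k\Delta_{\rm par}$.

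(ii) Let $z$ be the least number of parts into which the items can be split so that, on each part, the two rankings agree or are reverses of each other. Taking a common refinement of two partitions shows that $\log_2z$ satisfies the triangle inequality. So does

$$\Delta_n=\min\{1,\ 2\log_2z/\log_2n\}.$$

A function with $k$ monotone pieces gives $z\le k$.

Now let the copula have density $c$. Call a sample point *good* if $c(U_i,V_i)\le M$, where $M$ is chosen so that this has probability greater than $1/2$. For $\ell=\lceil3\sqrt{Mn}\rceil$, the expected number of monotone sets of $\ell$ good points is at most

$$\binom n\ell\frac{2M^\ell}{\ell!}\le2\left(\frac{e^2Mn}{\ell^2}\right)^\ell\to0.$$

With probability tending to one there are at least $n/2$ good points and no such set. Then $z\ge n/(2\ell)$, so $\Delta_n\to1$ in probability. □

The distance $\limsup_n\mathrm E\Delta_n$ satisfies (I) and the triangle inequality, recognizes the parabola, and equals 1 on all laws with a density. Thus (E) cannot be dropped from Theorem 6, and the common value in Theorem 13 need not be zero.

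## 6 Conclusion

For continuous variables, a nonconstant coefficient that is consistently estimable, transitive, and equal to 1 on increasing relationships can recognize only relationships that are monotone up to a cyclic shift of the ranks. A statistic based on four observations attains this limit. To detect general functional dependence, a coefficient has to give up transitivity or consistent estimation under all laws.

Theorem 10 describes the zero sets of symmetric distances under (T₀). We do not know which closed groups $H$ remain possible under (T) or under the exact triangle inequality, and in particular whether the factor 3 in Theorem 11 can be replaced by 1. The full zero sets of asymmetric distances are also undetermined. Finally, our results allow a coefficient such as $\xi$ to be transitive within a restricted family of joint laws, and we have not characterized these families.
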